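# What a Short Demonstration Is Worth: Minimax In-Context Learning of Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer prompted with short samples of a task is often asked to continue a much longer sequence. For Hidden Markov Models (HMMs), existing guarantees in this setting rely on observability or similar non-degeneracy conditions. We determine the minimax error when the only assumption is that the task has rank at most $d$. Given demonstrations of lengths $L_1,\dots,L_n\in[2d-1,k]$ and a test prefix of length $k$, the optimal $\ell_1$ error on the next $m\le k$ tokens is

$$\sqrt{\frac{m}{k\,\big(1+\sum_i (L_i/k)^{\alpha}\big)}},$$

up to one logarithmic factor, for every fixed $d\ge2$ and fixed alphabet. The exponent is (i) $\alpha=4d-3$ in general and (ii) $\alpha=4d-4$ for stationary tasks. A demonstration of length $L$ is therefore worth a fraction $(L/k)^\alpha$ of a full-length sequence. The lower bounds use only two $d$-state HMMs with binary observations. A Transformer of logarithmic depth attains the next-token rate.

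## 1 Introduction

Transformers can infer a task from examples in their prompt (Brown et al., 2020), and HMMs are a standard model for studying this ability (Xie et al., 2021). Hao et al. (2025) consider a protocol in which the examples are short and the query is long: the model reads $n$ sequences of length $L$ and predicts at a position $k>L$. They construct a Transformer whose error decays as $n^{-1/2}$, up to logarithms and terms exponentially small in $L$ and the depth, regardless of $k$. Besides low rank, they assume observability, a belief representation that is linear in recent tokens, and a well-conditioned sample covariance.

These assumptions set aside the main question that the protocol raises: *how much do short examples reveal about a late position?* A task may contain slow dynamics that barely show in $L$ steps and dominate after $k$ steps. The test prefix also carries information about the task, and a good predictor must combine the two sources.

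We answer this question for all low-rank HMMs, with no condition on observability, mixing or singular values. Our contributions are as follows.

1. **Minimax rate.** We give upper and lower bounds that match, up to a logarithm, in the number of demonstrations, their individual lengths, the test position and the prediction horizon.
2. **Expressiveness.** A Transformer with $O(\log(nk))$ layers attains the next-token rate.
3. **Extension to stationary tasks.** Stationarity lowers the exponent by exactly one.

### 1.1 Related works

The exact law of $2d-1$ consecutive initial symbols determines a $d$-state HMM's output law (Gilbert, 1959; Paz, 1971). Chen et al. (2025) study such exact thresholds for length generalization in other model classes. Finite-sample guarantees for spectral methods depend on small singular values (Hsu et al., 2012; Siddiqi et al., 2010). Wieczyński (2026) proves stable reconstruction from block laws for unifilar models under separation conditions.

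Without such conditions, Sharan et al. (2018) show that short windows predict well on average over time. Han et al. (2024) study the optimal next-symbol risk from a single stationary trajectory, which corresponds to having no demonstrations. Exponents linear in the number of components also arise for finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), and our lower bound borrows their idea of matching moments.

## 2 Starting from a two-state example

This section is informal; Appendix C makes it rigorous for every $d$. Consider two hidden states with transition probabilities of order $1/k$. One state, the *hub*, emits a sign with mean $\theta\approx k^{-1/2}$. The other emits a fair sign.

**Starting at the hub.** Take two chains that leave the hub at the same rate but return at different rates. Their hub probabilities at time $t\le k$ differ by about $(t/k)^2$. A demonstration has $L$ tokens whose means differ by about $\theta(L/k)^2$, so it provides squared Hellinger distance about $(L/k)^5$. At time $k$, however, the means differ by order $\theta$.

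**Starting in equilibrium.** Take two chains with the same stationary law but different speeds. The means now agree, and about $L^2$ pair correlations differ by $\theta^2L/k$ each. The squared Hellinger distance is about $(L/k)^4$.

Each further state allows two more moments to be matched, which adds four to both exponents. Our main task is to prove that no rank-$d$ process can hide its late behavior better than this.

## 3 Problem setup

### 3.1 Transformer architecture

We use the attention-only architecture of Hao et al. (2025) with ReLU activation. A head maps a matrix $X$ to $\mathrm{ReLU}(XW_QW_K^\top X^\top)XW_V$. A layer adds the outputs of its heads to $X$.

The input has one row per token, a delimiter row after each demonstration, and a final blank row. Row $t$ holds a one-hot token (zero in the blank row), the position $(\sin t\vartheta,\cos t\vartheta)$ with $\vartheta=1/(1000nk)$, a constant $1$, and zero padding. The prediction is read from the token coordinates of the last row.

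### 3.2 In-context learning for Hidden Markov Models

A task is a law $P$ on infinite sequences over an alphabet $\mathcal O$ of size $p\ge2$. The predictor receives independent prefixes drawn from $P$: demonstrations of lengths $L_1,\dots,L_n$ and a test prefix $x$ of length $k$. It estimates the law of the next $m$ tokens, with risk

$$\mathcal R(\hat P,P)=\mathbb E\sum_{z\in\mathcal O^m}\big|P(z\mid x)-\hat P(z\mid x)\big|.$$

The expectation is over both the demonstrations and $x$. Throughout,

$$d\ge2,\qquad n\ge1,\qquad 1\le m\le k,\qquad 2d-1\le L_i\le k .$$

## 4 Theoretical analysis

**Notation.** A *signed process* is a function $w$ on finite words with $w(y)=\sum_{o}w(yo)$. It is a *process* if $w\ge0$ and $w(\varnothing)=1$. Put $(A_yw)(z)=w(yz)$, so that $P(\cdot\mid y)=A_yP/P(y)$. The quantities

$$\|w\|_t=\sum_{|y|=t}|w(y)|,\qquad \mathsf H_t(P,Q)^2=\sum_{|y|=t}\Big(\sqrt{P(y)}-\sqrt{Q(y)}\Big)^2$$

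are nondecreasing in $t$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

A *spanner* of a set of vectors is a basis of its span, chosen from the set, in which every element has coefficients in $[-1,1]$. Every compact set in finite dimension has one: maximize the absolute determinant and apply Cramer's rule (Awerbuch and Kleinberg, 2008). Liu and Moitra (2024) also use spanners for low-rank sequence models.

### 4.1 Low-rank HMM

**Assumption 1 (Low rank).** The span $V_P$ of $\{A_yP\}_y$ has dimension at most $d$.

Let $\mathcal P_d$ be the class of such processes. Let $\mathcal P_d^{\rm st}$ be its stationary members, those with $\sum_oA_oP=P$.

Every $d$-state HMM lies in $\mathcal P_d$. So does an HMM on any hidden space whose transition has rank $d$, provided its initial law lies in the span of the transition laws. Indeed, every conditional law of the next hidden state then lies in that span, and the output law depends linearly on it. An arbitrary initial law raises the rank by at most one.

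Let $\mathcal K_P\subset V_P$ be the closure of the set of conditional laws $P(\cdot\mid y)$. It is a compact set of processes, closed under conditioning, that spans $V_P$. The average $\nu_P$ of a spanner of $\mathcal K_P$ satisfies

$$b\le d\,\nu_P\quad\text{pointwise, for all } b\in\mathcal K_P. \tag{1}$$

The next lemma is the main technical result. Its constant depends on neither the alphabet nor the two processes.

**Lemma 1 (Extrapolation).** *For $P,Q\in\mathcal P_d$ and $2d-1\le L\le k$,*

$$\|P-Q\|_k^2\lesssim (k/L)^{\alpha}\,\mathsf H_L(P,Q)^2$$

*with $\alpha=4d-3$. If $P$ and $Q$ are stationary, this holds with $\alpha=4d-4$.*

The proof is in Appendix B.

### 4.2 Main results

Define the effective number of sequences

$$n_\alpha=1+\sum_{i=1}^n (L_i/k)^\alpha .$$

The leading $1$ accounts for the test prefix.

**Theorem 1.** *Let $\alpha=4d-3$.*

*(i) For every pool $\mathcal M\subset\mathcal P_d$ of $M$ tasks, there is a predictor with*

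$$\max_{P\in\mathcal M}\mathcal R(\hat P,P)\lesssim \log(Mnk)\sqrt{\frac{m}{k\,n_\alpha}} .$$

*There is also a single predictor that satisfies this bound on all of $\mathcal P_d$, with $p\log(pnk)$ in place of $\log(Mnk)$.*

*(ii) There are two $d$-state HMMs $P,Q$ with binary observations such that every predictor has*

$$\max\{\mathcal R(\hat P,P),\,\mathcal R(\hat P,Q)\}\gtrsim\sqrt{\frac{m}{k\,n_\alpha}} .$$

The proofs are in Appendices A and C. The pair in (ii) agrees exactly on words of length at most $2d-2$. So the lower bound survives the addition of any number of shorter demonstrations.

**Theorem 2.** *For $m=1$, the bound of Theorem 1(i) is attained by a Transformer with $O(\log(nk))$ layers whose width and number of heads are polynomial in $M,d,p,n,k$. For the whole class $\mathcal P_d$ one may take $M=(dpnk)^{O(pd^2)}$.*

The construction is in Section 5.1. It uses exact arithmetic and places no bound on the weights.

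**Sources of errors.** The rate is a product of two factors. The demonstrations locate the law of a length-$k$ sequence to within $n_\alpha^{-1/2}$. The predictor then corrects itself along the test prefix, so that only a fraction $\sqrt{m/k}$ of this error affects the next $m$ tokens.

**The hardest position.** Take $m=1$ and $L_i=L$, and let $k_*=Ln^{1/\alpha}$. Up to logarithms, the minimax risk is

$$\frac{k^{(\alpha-1)/2}}{L^{\alpha/2}\sqrt n}\quad\text{for } k\le k_*,\qquad\qquad \frac1{\sqrt k}\quad\text{for } k\ge k_* .$$

It rises with $k$, peaks at $L^{-1/2}n^{-1/(2\alpha)}$, and then falls. Beyond $k_*$ the demonstrations no longer improve the worst-case rate. Doubling $k_*$ requires either twice the demonstration length or $2^\alpha$ times as many demonstrations. In particular, low rank alone cannot give a rate $n^{-1/2}$ uniformly in $k$.

### 4.3 Extension to the stationary situation

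Demonstrations that are excerpts of a long text are naturally modeled as stationary. One might expect the dependence on $k/L$ to disappear in this case, since early and late positions have the same law. In fact the exponent drops only by one.

**Theorem 3.** *Theorems 1 and 2 hold with $\mathcal P_d^{\rm st}$ in place of $\mathcal P_d$ and with $\alpha=4d-4$. The two HMMs in the lower bound are stationary and ergodic.*

The proofs below treat both exponents together.

## 5 Transformer construction and proof sketches

### 5.1 The predictor and its Transformer

Put $\bar\nu=\frac1M\sum_{Q\in\mathcal M}\nu_Q$ and $\eta=1/(k(n+1))$. Let $\hat Q$ be the first task in the pool that maximizes the likelihood of the demonstrations. For a word $y$, define the process

$$c_y=(1-\eta)\,\hat Q(\cdot\mid y)+\eta\,\bar\nu\quad\text{if }\hat Q(y)>0,\qquad c_y=\bar\nu\quad\text{otherwise}.$$

The predictor averages over the splits $x=yz$ of the test prefix:

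$$\hat P(\cdot\mid x)=\frac1k\sum_{x=yz,\ 1\le|z|\le k}c_y(\cdot\mid z). \tag{2}$$

A conditional law given a null event is taken to be uniform. Each term trusts $\hat Q$ on $y$ and allows $z$ to overrule it. Han et al. (2024) average over windows in a similar way under stationarity. We keep the older history $y$, so that the error continues to shrink with $n$.

**Basic operations.** We now prove Theorem 2. For a linear form $\ell$ and an offset $a$, consider the attention score

$$\ell(X_t)-\beta\big(1-\cos((t-a-t')\vartheta)\big).$$

It is bilinear in rows $t$ and $t'$. There are finitely many inputs, so for large $\beta$ it is negative whenever $t'\ne t-a$. The head therefore adds $\mathrm{ReLU}(\ell(X_t))X_{t-a}W_V$ to row $t$.

One such head copies features from another row. Two heads multiply two linear forms. Two heads also compute $\mathbf 1[\ell>0]=\mathrm{ReLU}(\beta'\ell)-\mathrm{ReLU}(\beta'\ell-1)$, exactly on all inputs when $\beta'$ is large. Intermediate results are written to unused coordinates.

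**Local feature learning.** In a basis of $V_Q$, each $A_o$ is a matrix of size at most $d\times d$. At every row, and for every $Q\in\mathcal M$ and $j\le k$, we compute the product of these matrices over the last $j$ tokens. One copy and one multiplication double the available range of $j$, as in Liu et al. (2022) and Hao et al. (2025). This stage takes $O(\log k)$ layers.

Linear forms in these products give the likelihood of each demonstration. They also give $Q(y)$, $Q(yz)$, $Q(yzo)$, $\bar\nu(z)$ and $\bar\nu(zo)$ for every split. We copy these numbers to the last row.

**Task selection.** A binary tree of $O(\log n)$ layers multiplies the likelihoods. Pairwise comparisons and one further threshold give the indicator of $\hat Q$.

**Final prediction.** With $q=\hat Q(y)+\mathbf 1[\hat Q(y)=0]$,

$$c_y(o\mid z)=\frac{(1-\eta)\hat Q(yzo)+\eta q\,\bar\nu(zo)}{(1-\eta)\hat Q(yz)+\eta q\,\bar\nu(z)} .$$

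The numerator $a$ and denominator $b$ take $O(1)$ layers. We replace the ratio by

$$\frac\eta p\sum_{i=1}^{p/\eta}\mathbf 1\big[a>i\eta b/p\big]$$

and average over the splits. By (1), $b>0$ almost surely under every task in the pool, so rounding adds at most $\eta$ to the risk. The output is a sub-probability vector on every input, so Appendix A.3 also applies to it. Together with Appendix A, this proves Theorem 2. ∎

### 5.2 Proof sketches for Theorems 1 and 3

**Extrapolation.** The difference $v=P-Q$ lies in a shift-invariant space of dimension $r\le2d$. We recover its coordinates one at a time from short words. Let $K\approx k/L$.

- The total mass is known at no cost.
- A typical coordinate costs a factor $K$, because a stable system must leak out of an unobserved subspace at rate $1/K$.
- The first coordinate after the mass costs only $\sqrt K$, because likelihood ratios have orthogonal increments.
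- Under stationarity, the last coordinate also costs only $\sqrt K$.

The total cost is $K^{r-3/2}$ in general and $K^{r-2}$ under stationarity. The square-root gains need a Euclidean norm, which is useful only while the processes stay close to an i.i.d. law. Beyond that time scale we repeat the argument in $\ell_1$, and the unknown first-step costs at the two scales cancel.

**Prediction at a fixed position.** The usual chain rule bounds an error averaged over positions. Here we need one position, where the hidden state may have any law. A log-determinant potential shows that all the predictors $c_y$ adapt simultaneously (Lemma 2), which removes the need for stationarity.

**Lower bound.** We match moments of the spectral measure of the hub in Section 2, and compare the two output laws through their Fourier coefficients.

## 6 Conclusion

For rank-$d$ HMMs, a demonstration of length $L$ is worth $(L/k)^{4d-3}$ full-length sequences in the minimax sense, or $(L/k)^{4d-4}$ under stationarity. A logarithmic-depth Transformer extracts this much information, and no predictor can do better beyond a logarithmic factor. We have not optimized the logarithm or the dependence on $d$ and $p$, and our constants grow faster than exponentially in $d$. Whether gradient training finds an optimal Transformer remains open.

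## References

- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Bochi, J. (2003). Inequalities for numerical invariants of sets of matrices. *Linear Algebra Appl.*
- Brown, T. et al. (2020). Language models are few-shot learners. *NeurIPS*.
- Chen, T., Ma, T., and Li, Z. (2025). Non-asymptotic length generalization. arXiv:2506.03085.
- Colbrook, M. J. and Stepaniants, G. (2026). Numerical linear algebra, explained: Twenty problem resolutions. arXiv:2611.40370.
- Gilbert, E. J. (1959). On the identifiability problem for functions of finite Markov chains. *Ann. Math. Statist.*
- Han, Y., Jiang, T., and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. *COLT*.
- Hao, Y., Ye, C., Han, C., and Zhang, T. (2025). Transformers as multi-task learners: Decoupling features in hidden Markov models. arXiv:2506.01919.
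- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.*
- Hsu, D., Kakade, S., and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.*
- John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume*.
- Liu, A. and Moitra, A. (2024). Model stealing for any low-rank language model. arXiv:2411.07536.
- Liu, B., Ash, J., Goel, S., Krishnamurthy, A., and Zhang, C. (2022). Transformers learn shortcuts to automata. arXiv:2210.10749.
- Morris, I. D. (2016). An inequality for the matrix pressure function and applications. *Adv. Math.*
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Paige, C. C. (1981). Properties of numerical algorithms related to computing controllability. *IEEE Trans. Automat. Control*.
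- Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.
- Sharan, V., Kakade, S., Liang, P., and Valiant, G. (2018). Prediction with a short memory. *STOC*.
- Siddiqi, S., Boots, B., and Gordon, G. (2010). Reduced-rank hidden Markov models. *AISTATS*.
- Wieczyński, P. (2026). Stable reconstruction of finite-state ε-machines from block distributions. arXiv:2612.33578.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*
- Xie, S. M., Raghunathan, A., Liang, P., and Ma, T. (2021). An explanation of in-context learning as implicit Bayesian inference. arXiv:2111.02080.

## A Proofs for the upper bounds in Theorems 1 and 3

### A.1 Estimation error

Let $P\in\mathcal M$ be the true task. For $Q\in\mathcal M$, Markov's inequality for the square root of the likelihood ratio gives

$$\Pr[\hat Q=Q]\le\prod_i\Big(1-\tfrac12\mathsf H_{L_i}(P,Q)^2\Big)\le\exp\Big(-c\,(n_\alpha-1)\|P-Q\|_{3k}^2\Big).$$

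The last step is Lemma 1 at length $3k$, and $c>0$ depends only on $d$. By a union bound, $c(n_\alpha-1)\|P-\hat Q\|_{3k}^2$ exceeds $s$ with probability at most $Me^{-s}$. Its mean is therefore at most $1+\log M$. Since $\|P-\hat Q\|_{3k}\le2$,

$$\mathbb E\|P-\hat Q\|_{3k}^2\lesssim\frac{\log(2M)}{n_\alpha}. \tag{3}$$

### A.2 Prediction error

**Lemma 2 (Simultaneous merging).** *Let $\mathcal C$ be a finite set of probability laws on $\mathcal O^{2k}$ spanning a space of dimension $r$. Let $\omega$ be a probability law with $\omega\le e^Rc$ for all $c\in\mathcal C$. Then*

$$\sum_{j=1}^k\ \mathbb E_{z\sim\omega,\,|z|=j}\ \max_{c\in\mathcal C}\|c(\cdot\mid z)-\omega(\cdot\mid z)\|_m^2\le2r^2Rm .$$

*Proof.* Fix a determinant on the span of $\mathcal C$. For a word $z$ with $\omega(z)>0$, let

$$\Phi(z)=\max_{c_1,\dots,c_r\in\mathcal C}\Big\{\log|\det(c_1,\dots,c_r)|+\sum_i\log\frac{\omega(z)}{c_i(z)}\Big\},$$

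and let $c_1,\dots,c_r$ be a maximizer. The vectors $c_i/c_i(z)$ form a spanner of $\{c/c(z):c\in\mathcal C\}$. Hence each $c(\cdot\mid z)$ equals $\sum_ia_ic_i(\cdot\mid z)$ with $|a_i|\le1$, and total mass gives $\sum_ia_i=1$.

Let $z'$ be the next $s$ tokens under $\omega$, and let $\mathrm{KL}_s$ be the divergence on $s$ tokens. The Cauchy–Schwarz and Pinsker inequalities give

$$\max_c\|c(\cdot\mid z)-\omega(\cdot\mid z)\|_s^2\le2r\sum_i\mathrm{KL}_s\big(\omega(\cdot\mid z)\,\|\,c_i(\cdot\mid z)\big)\le2r\,\mathbb E\big[\Phi(zz')-\Phi(z)\mid z\big].$$

For the second inequality, use the same $c_1,\dots,c_r$ as candidates at $zz'$.

Thus $\phi_j=\mathbb E_{|z|=j}\Phi(z)$ is nondecreasing. Domination gives $\phi_{2k}-\phi_0\le rR$. Consequently $\sum_{j=1}^k(\phi_{j+m}-\phi_j)\le mrR$, and the lemma follows. ∎

Condition on $\hat Q=Q$ and put $v=P-Q$. Define

$$E_j(w,c)=\sum_{|z|=j,\ |z'|=m}\big|w(zz')-w(z)\,c(z'\mid z)\big| .$$

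This is a seminorm in $w$. It vanishes at $w=c$ and is at most $2\|w\|_{2k}$. By convexity, the conditional risk of (2) is at most

$$\frac1k\sum_{j=1}^k\sum_{|y|=k-j}E_j(A_yP,c_y).$$

We split $A_yP=A_yQ+A_yv$. The identity $A_yQ=Q(y)c_y+\eta(A_yQ-Q(y)\bar\nu)$ gives $E_j(A_yQ,c_y)\le4\eta Q(y)$. So the first part contributes at most $4\eta$.

For the second part, put

$$\lambda_y=\|A_yv\|_{2k}+\eta\,(P(y)+Q(y)),\qquad\text{so that}\qquad\sum_{|y|=k-j}\lambda_y\le\|v\|_{3k}+2\eta .$$

Consider the signed measures $A_yv/\lambda_y$ on $\mathcal O^{2k}$, for $|y|<k$ and $\lambda_y>0$. They have a spanner with at most $2d$ elements. Each element $w$ satisfies $\|w\|_{2k}\le1$ and, by (1), $|w|\le(dM/\eta)\bar\nu$.

Write $w=(w^++\bar\nu)-(w^-+\bar\nu)$, where $w^\pm$ are the positive and negative parts on $\mathcal O^{2k}$. Both measures have mass in $[1,2]$. Normalizing them yields a set $\Omega$ of at most $4d$ probability laws with

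$$E_j(A_yv,c_y)\le2\lambda_y\sum_{\omega\in\Omega}E_j(\omega,c_y).$$

The set $\mathcal C=\{c_y:|y|<k\}$ spans at most $d+1$ dimensions, and $c_y\ge\eta\bar\nu$. Lemma 2 therefore applies to each $\omega\in\Omega$ with $R=\log(2dM/\eta^2)$. By Cauchy–Schwarz,

$$\frac1k\sum_{j=1}^k\max_{c\in\mathcal C}E_j(\omega,c)\le(d+1)\sqrt{2Rm/k}.$$

The conditional risk is thus at most

$$4\eta+8d(d+1)\sqrt{2Rm/k}\,\big(\|P-\hat Q\|_{3k}+2\eta\big).$$

Taking expectations and using (3) and $\eta\le(kn_\alpha)^{-1/2}$ proves the bound for a finite pool.

### A.3 From a pool to the whole class

Put $\zeta=\eta/(n+1)$. By Lemma 5, the class $\mathcal P_d$ (or $\mathcal P_d^{\rm st}$) contains a pool of size $(dpnk)^{O(pd^2)}$ that approximates every member to within $\zeta$ in $\|\cdot\|_{2k}$. Use the predictor for this pool.

Replacing $P$ by its approximation changes the law of the demonstrations by at most $n\zeta$ in $\ell_1$. For any sub-probability output, the loss $\sum_{x,z}|P(xz)-P(x)\hat P(z\mid x)|$ is at most $2$ and changes by at most $2\zeta$. Hence the risk changes by at most $2\eta$. ∎

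## B Proof for Lemma 1

### B.1 Two lemmas on families of linear maps

Let $(T_o)$ be a finite family of linear maps on a real space $V$ of dimension $r$, and let $q\in\{1,2\}$. For a seminorm $S$, define the seminorm

$$(\mathcal TS)(w)=\Big(\sum_oS(T_ow)^q\Big)^{1/q}.$$

The map $\mathcal T$ is monotone and subadditive. Given a norm $N$, let $D_U$ denote the $N$-distance to a subspace $U$.

The first lemma turns asymptotic decay into uniform decay. It is in the spirit of the matrix product inequalities of Bochi (2003) and Morris (2016); see also the uniform product bound in Colbrook and Stepaniants (2026).

**Lemma 3 (Uniform decay).** *Let $N$ be a norm with $\mathcal TN\le N$, and let $\sigma>0$. If $\sum_te^{\sigma t}\mathcal T^tN(w)<\infty$ for all $w$, then*

$$\mathcal T^JN\le N/2\qquad\text{for } J=2r\lceil\sigma^{-1}\log(4r^3)\rceil .$$

*Proof.* The norm $N'=\sum_{t\ge0}e^{\sigma t}\mathcal T^tN$ satisfies $\mathcal TN'\le e^{-\sigma}N'$. By John's theorem (Lemma 6) and simultaneous diagonalization, there are coordinates and weights $s_i>0$ with

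$$|w|_2\le N(w)\le\sqrt r\,|w|_2,\qquad |(s_iw_i)_i|_2\le N'(w)\le\sqrt r\,|(s_iw_i)_i|_2 .$$

Let $\ell=J/(2r)$ and $\theta=e^{-\sigma\ell}\le1/(4r^3)$. Let $X_{ij}$ be the $\ell_q$ norm of the $(i,j)$ entries of all products of $\ell$ maps. The two norms give

$$X_{ij}\le\sqrt r,\qquad X_{ij}\le\sqrt r\,\theta\,s_j/s_i .$$

By Minkowski's inequality, the corresponding quantity for products of $J$ maps is at most $[X^{2r}]_{ij}$. This is a sum over $r^{2r-1}$ walks of length $2r$.

Each walk decomposes into cycles and a path with at most $r-1$ edges. Use the first bound on the path. Use the second on the cycles, where the ratios $s_j/s_i$ cancel. Each walk then contributes at most $r^r\theta^{r+1}$, so

$$\mathcal T^JN(w)\le\sqrt r\sum_{i,j}[X^{2r}]_{ij}|w_j|\le r^{3r+1}\theta^{r+1}N(w)\le N(w)/2 .\qquad∎$$

The second lemma is a quantitative form of the staircase reduction in control theory (Paige, 1981).

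**Lemma 4 (Elimination).** *Suppose that $\mathcal TN\le N$ and $\mathcal T^JN\le N/2$, and that $\mathcal TN=N$ on a subspace $U$. For each $0\le j\le\dim U$, there is a subspace $U_j$ of codimension $j$ in $U$ such that, on all of $V$,*

$$D_{U_j}\le(10J)^j\max_{0\le s\le j}\mathcal T^sD_U .$$

*Proof.* Assume $U\ne0$ and write $D=D_U$. Over the unit vectors of $U$, let $c_t\in[0,1]$ be the minimum of $\mathcal T^tN$. Let $\lambda$ be the maximum of $\mathcal TD$, attained at $u_0$.

For $w\in V$ with nearest point $u\in U$,

$$c_tN(w)\le c_tN(u)+D(w)\le\mathcal T^tN(u)+D(w)\le\mathcal T^tN(w)+2D(w).$$

Applying $\mathcal T$ and restricting to $U$ gives $c_t\le c_{t+1}+2\lambda$. Since $c_0=1$ and $c_J\le1/2$, we get $\lambda\ge1/(4J)$.

By Hahn–Banach, there is a linear functional $f$ with $|f|\le\mathcal TD\le N$ and $f(u_0)=\lambda$. Put $U_1=U\cap\ker f$. For $w,u$ as above, $u-f(u)u_0/\lambda$ lies in $U_1$, and $|f(u)|\le\mathcal TD(w)+D(w)$. Hence

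$$D_{U_1}\le5J\,(D+\mathcal TD).$$

Repeating the argument gives $D_{U_j}\le(5J)^j\sum_s\binom js\mathcal T^sD$. ∎

### B.2 Reduction and notation

Regard blocks of $\lfloor L/(2d-1)\rfloor$ tokens as single letters. This preserves stationarity and does not increase rank. It therefore suffices to show, over any finite alphabet and for every integer $K\ge1$, that

$$\|v\|_K\lesssim K^{\alpha/2}\,\mathsf H,\qquad\text{where } v=P-Q,\quad \mathsf H=\mathsf H_{2d-1}(P,Q). \tag{4}$$

Assume $v\ne0$. Let $\mathcal K=\mathcal K_P\cup\mathcal K_Q$, and let $V$ be its span, of dimension $2\le r\le2d$. Put $V_0=\{w\in V:w(\varnothing)=0\}$.

Let $\nu$ be the average of a spanner of $\mathcal K$, and let $\pi$ be the i.i.d. process with $\pi(o)=\nu(o)$. Then $b(o)\le r\pi(o)$ for all $b\in\mathcal K$. Since $\mathcal K$ is closed under conditioning, $b(y)\le r^{|y|}\pi(y)$ for every word. Letters with $\pi(o)=0$ never occur, and we delete them. Define

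$$\chi_t(w)^2=\sum_{|y|=t}\frac{w(y)^2}{\pi(y)},\qquad S(w)=\chi_1\big(w-w(\varnothing)\nu\big).$$

Cauchy–Schwarz gives $\|w\|_t\le\chi_t(w)$. Expanding the square gives

$$\chi_{t+1}(w)^2=\chi_t(w)^2+\sum_{|y|=t}\frac{S(A_yw)^2}{\pi(y)} . \tag{5}$$

In particular, $\chi_t$ is nondecreasing and $S\le\chi_1$. Since $(\sqrt{P(y)}+\sqrt{Q(y)})^2\le4r^{|y|}\pi(y)$,

$$\chi_{r-1}(v)\lesssim\mathsf H . \tag{6}$$

Set

$$\delta=\max_{b\in\mathcal K}S(b),\qquad \sigma=\max\{\delta^2,1/K\}\le r,\qquad \rho=e^{-4\sigma}.$$

By (5), $\chi_t(b)^2\le e^{\sigma t}$ for $b\in\mathcal K$. By convexity, the same holds for $\nu$.

### B.3 The first time scale

Take $q=2$, $T_o=\sqrt{\rho/\pi(o)}\,A_o$, and the Euclidean norm

$$N(w)^2=(1-\rho)\sum_{t\ge0}\rho^t\chi_t(w)^2 .$$

Then $\mathcal T^sN(w)^2$ is the same sum restricted to $t\ge s$. So $\mathcal TN\le N$, with equality on $V_0$, and $\mathcal T^sN(w)=O(e^{-3\sigma s/2})$ for each $w$. Lemma 3 gives $J$ with

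$$\mathcal T^JN\le N/2,\qquad J\asymp1/\sigma,\qquad \rho^{-J}\lesssim1 .$$

We will use three further bounds:

$$\chi_t\le\rho^{-t/2}N,\qquad N\le2\chi_J,\qquad N(\nu)^2\le\frac{1-e^{-4\sigma}}{1-e^{-3\sigma}}\le\frac43 . \tag{7}$$

The first follows from monotonicity of $\chi_t$. The second follows from $N^2\le\chi_J^2+(\mathcal T^JN)^2$.

**The first coordinate.** Let $\kappa$ be the maximum of $S$ over the unit vectors of $V_0$, attained at $u_0$. By (7), $\kappa\lesssim1$, and for all $w\in V$,

$$S(w)\le\kappa N\big(w-w(\varnothing)\nu\big)\le3\kappa N(w).$$

Using (7) and then (5),

$$1\le4\chi_J(u_0)^2=4\sum_{t<J}\rho^{-t}\,\mathcal T^tS(u_0)^2\le36\,\kappa^2J\rho^{-J}.$$

Therefore

$$\kappa\gtrsim\sqrt\sigma . \tag{8}$$

Choose a linear functional $f$ with $|f|\le S$ and $f(u_0)=\kappa$. The subspace $U=V_0\cap\ker f$ has dimension $r-2$. Since $f(\nu)=0$, it contains $w-w(\varnothing)\nu-f(w)u_0/\kappa$ for every $w$. Hence $D_U\lesssim\chi_1/\kappa$.

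**The middle coordinates.** We have $\mathcal T^s\chi_t\le\chi_{s+t}$. Lemma 4 therefore gives subspaces $U_j$ of dimension $r-2-j$ with

$$D_{U_j}\lesssim\kappa^{-1}\sigma^{-j}\chi_{j+1}. \tag{9}$$

Taking $j=r-2$ and using (6),

$$N(v)\lesssim\kappa^{-1}\sigma^{-(r-2)}\,\mathsf H . \tag{10}$$

**The last coordinate under stationarity.** Suppose that $\sum_oA_ov=v$ and $r\ge3$. Let $\bar v=v/N(v)$, and decompose

$$T_o\bar v=a_o\bar v+e_o,\qquad e_o\perp\bar v,\qquad \varepsilon^2=\sum_oN(e_o)^2 .$$

Since $\bar v\in V_0$, we have $\sum_oa_o^2=1-\varepsilon^2$. Stationarity says that $\sum_o\sqrt{\pi(o)}\,T_o\bar v=\sqrt\rho\,\bar v$, that is,

$$\sum_o\sqrt{\pi(o)}\,a_o=\sqrt\rho,\qquad \sum_o\sqrt{\pi(o)}\,e_o=0 .$$

The first identity gives $\varepsilon^2+\sum_o\big(a_o-\sqrt{\rho\pi(o)}\big)^2=1-\rho$. For the operator $B=\sum_oa_oT_o$, the second gives

$$B\bar v-\bar v=-\varepsilon^2\bar v+\sum_o\big(a_o-\sqrt{\rho\pi(o)}\big)e_o .$$

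Thus $N(B\bar v-\bar v)\le2\varepsilon\sqrt{1-\rho}$. By Cauchy–Schwarz, $N(B^sw)\le\mathcal T^sN(w)$ for all $s$ and $w$. Hence

$$\tfrac12\le N(\bar v-B^J\bar v)\le J\,N(\bar v-B\bar v)\le2J\varepsilon\sqrt{1-\rho}.$$

As $1-\rho\le4\sigma$, this shows that $\varepsilon\gtrsim\sqrt\sigma$.

Let $D$ be the distance to the line $U_{r-3}$. The sine of the angle between this line and $\mathbb Rv$ is $D(\bar v)$. Consequently $D_{\mathbb Rv}(w)\le D(w)+N(w)D(\bar v)$ for all $w$. Applying $\mathcal T$ at $\bar v$ gives $\varepsilon\le\mathcal TD(\bar v)+D(\bar v)$. By (9) and (6),

$$N(v)\lesssim\kappa^{-1}\sigma^{-(r-5/2)}\,\mathsf H . \tag{11}$$

Now use (11) when $P,Q$ are stationary and $r\ge3$, and (10) otherwise. Since $\sigma\le r\le2d$ and $d\ge2$, in all cases

$$N(v)\lesssim\kappa^{-1}\sigma^{-(\alpha-1)/2}\,\mathsf H . \tag{12}$$

If $\sigma=1/K$, then $\|v\|_K\le\chi_K(v)\le e^2N(v)$. In this case (8) and (12) prove (4).

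### B.4 The second time scale

It remains to treat $\sigma=\delta^2>1/K$. Choose $b\in\mathcal K$ with $S(b)=\delta$, and put $u=b-\nu\in V_0$. By (7),

$$\kappa\ge\frac{S(u)}{N(u)}\ge\frac{\sqrt\sigma}{2\chi_J(u)} .$$

Together with (7) and (12), this gives

$$\chi_{rJ}(v)\lesssim\chi_J(u)\,\sigma^{-\alpha/2}\,\mathsf H . \tag{13}$$

Let $K'=\lceil K/J\rceil\lesssim K\sigma$ and $\tilde\rho=e^{-2/K'}$. Apply Appendix B.1 with $q=1$, the maps $\tilde\rho A_y$ for $|y|=J$, and the norm

$$\tilde N(w)=(1-\tilde\rho)\sum_{t\ge0}\tilde\rho^{\,t}\|w\|_{tJ}.$$

As before, $\tilde{\mathcal T}^s\tilde N$ is the same sum restricted to $t\ge s$. So $\tilde{\mathcal T}\tilde N\le\tilde N$, with equality on $V_0$. Each $w\in V$ is a linear combination of processes, so $\|w\|_t$ is bounded in $t$. Lemma 3 thus applies with rate $1/K'$ and gives a decay time $\tilde J\lesssim K'$.

Choose a linear functional $g$ with $|g|\le\chi_J$ and $g(u)=\chi_J(u)$. Put $\tilde U=V_0\cap\ker g$, which has dimension $r-2$. For $w\in V$ and $w'=w-w(\varnothing)\nu$, the vector $w'-g(w')u/\chi_J(u)$ lies in $\tilde U$.

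We have $\tilde N(\nu)=1$, $\tilde N(u)\le2$, and $\chi_J(\nu),\chi_J(u)\lesssim1$. So the $\tilde N$-distance from $w$ to $\tilde U$ is at most

$$|w(\varnothing)|+\frac{2\chi_J(w')}{\chi_J(u)}\lesssim\frac{\chi_J(w)}{\chi_J(u)} .$$

By Cauchy–Schwarz, $\tilde{\mathcal T}^s\chi_J\le\chi_{(s+1)J}$. Lemma 4 with $j=r-2$, followed by (13), now yields

$$\|v\|_K\le e^2\tilde N(v)\lesssim(K\sigma)^{r-2}\,\frac{\chi_{rJ}(v)}{\chi_J(u)}\lesssim(K\sigma)^{r-2}\sigma^{-\alpha/2}\,\mathsf H .$$

Since $K\sigma>1$ and $r-2\le\alpha/2$, the right side is at most $K^{\alpha/2}\mathsf H$. This proves (4) and Lemma 1. ∎

## C Proofs for the lower bounds in Theorems 1 and 3

Let $\iota=0$ for Theorem 1 and $\iota=1$ for Theorem 3. Put

$$\mu=2d-2-\iota,\qquad \tau=\frac1{4dk},\qquad \theta=\frac\beta{\sqrt k},$$

so that $\alpha=2\mu+1+\iota$. The parameters $\beta,\epsilon\in(0,1/2]$ are chosen below.

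### C.1 Construction

**Prescribing return probabilities.** Consider a probability measure $\sum_iw_i\delta_{\lambda_i}$ with $d$ atoms in $(0,1]$, one of them at $1$. We build a $d$-state chain whose $t$-step return probability to a hub is $\sum_iw_i\lambda_i^t$.

The function $G(z)=\sum_iw_i/(z-\lambda_i)$ strictly decreases between consecutive poles. So it has $d-1$ simple zeros $\zeta_i\in(0,1)$, and

$$\frac1{G(z)}=z-c-\sum_{i=1}^{d-1}\frac{r_i}{z-\zeta_i},\qquad c=\sum_iw_i\lambda_i>0,\quad r_i=-\frac1{G'(\zeta_i)}>0 .$$

Evaluating at $z=1$ gives $c+\sum_ir_i/(1-\zeta_i)=1$.

Let the hub stay put with probability $c$ and move to leaf $i$ with probability $r_i/(1-\zeta_i)$. Let leaf $i$ stay put with probability $\zeta_i$ and otherwise return to the hub. By the Schur complement formula, the hub entry of the resolvent is $G(z)$, which gives the required return probabilities. The chain is irreducible and aperiodic. Letting $t\to\infty$ shows that its stationary mass at the hub is the weight of the atom at $1$.

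**The two HMMs.** Put $\lambda_j=1-(j+\iota)\tau$ for $0\le j\le\mu$. Apply the construction to

$$(1-\epsilon)\,\delta_1+\epsilon\,2^{1-\mu}\sum_{j}\binom\mu j\delta_{\lambda_j},$$

summing over even $j$ for $P$ and odd $j$ for $Q$. Each measure has exactly $d$ atoms.

Start both chains at the hub if $\iota=0$, and in equilibrium if $\iota=1$. Observations are signs, with mean $\theta$ at the hub and mean zero elsewhere.

The return probabilities $u_P,u_Q$ differ by

$$\Delta(t)=\epsilon\,2^{1-\mu}\sum_{j=0}^\mu(-1)^j\binom\mu j\lambda_j^t .$$

To interpret the sum, make $t$ independent draws in which each of $\mu+\iota$ special coupons has probability $\tau$. By inclusion–exclusion, the sum is the probability that the first $\mu$ coupons all appear and the remaining $\iota$ do not. Therefore

$$0\le\Delta(t)\le\epsilon\min\{1,(t/k)^\mu\},\qquad \Delta(t)=0\ \text{ for } t<\mu . \tag{14}$$

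For $\mu\le t\le2k$, the event in which each of the first $\mu$ appears exactly once contributes at least $\frac{t!}{(t-\mu)!}\tau^\mu(1-\frac1{2k})^{2k}\ge\frac14(t\tau/e)^\mu$. Hence

$$\Delta(t)\gtrsim\epsilon\qquad\text{for }\max\{\mu,k/2\}\le t\le2k . \tag{15}$$

### C.2 The demonstrations are close

For a set of positions $I=\{t_1<\dots<t_j\}$, the Fourier coefficient of $P$ is

$$P_I:=\mathbb E_P\prod_{t\in I}o_t=\theta^j\,\Pr[\text{hub at time }t_1]\prod_{i<j}u_P(t_{i+1}-t_i).$$

The hub probability is $u_P(t_1-1)$ if $\iota=0$, and $1-\epsilon$ if $\iota=1$. By (14), for $I\subseteq\{1,\dots,L\}$,

$$|P_I-Q_I|\le j\,\theta^j\epsilon\min\{1,(L/k)^\mu\},\qquad P_I=Q_I\ \text{ if } j\le\iota . \tag{16}$$

When $\iota=0$, (14) also shows that the two laws coincide up to length $2d-2$.

Let $L\le k$, and let $f_P,f_Q$ be the densities on $\{\pm1\}^L$ with respect to the uniform law. Conditioning on the hidden path and using Jensen's inequality,

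$$\mathbb E f_Q^{-2}\le\Big(\frac{1+\theta^2}{(1-\theta^2)^2}\Big)^L\lesssim1 .$$

By Cauchy–Schwarz, hypercontractivity (Lemma 6) and (16),

$$\begin{aligned}\mathsf H_L(P,Q)^2&\le\mathbb E\frac{(f_P-f_Q)^2}{f_Q}\lesssim\sum_I3^{|I|}(P_I-Q_I)^2\\&\le\epsilon^2(L/k)^{2\mu}\sum_{j>\iota}\frac{j^2(3L\theta^2)^j}{j!}\lesssim\epsilon^2\beta^{2+2\iota}(L/k)^\alpha .\end{aligned} \tag{17}$$

Choose $\epsilon=c_0/\sqrt{n_\alpha}$ with $c_0$ a small constant, so that $\sum_i\mathsf H_{L_i}(P,Q)^2\le1/4$. By Lemma 6, the two laws of the demonstrations are then within $1$ in $\ell_1$. So their pointwise minimum has mass at least $1/2$. By the triangle inequality, every predictor satisfies

$$\mathcal R(\hat P,P)+\mathcal R(\hat P,Q)\ge\frac\Gamma2,\qquad \Gamma=\sum_{|x|=k}\min\{P(x),Q(x)\}\,\|P(\cdot\mid x)-Q(\cdot\mid x)\|_m . \tag{18}$$

### C.3 The predictions are far apart

On $\{\pm1\}^s$, define

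$$\varphi_s(z)=\mathrm{Im}\prod_{t=1}^s\big(1+\mathrm i\,z_t/\sqrt s\big).$$

Then $|\varphi_s|\le\sqrt e$. Its Fourier expansion contains only sets of odd size $j$, with coefficients $\pm s^{-j/2}$, and the sign is positive for singletons.

Let $F(x,z)=\varphi_k(x)^\iota\varphi_m(z)$ and $\xi=\theta\sqrt m\le\beta$. We first bound the lowest-degree part of $\mathbb E_PF-\mathbb E_QF$.

- If $\iota=0$, it equals $\frac\theta{\sqrt m}\sum_{t=k}^{k+m-1}\Delta(t)$. By (15), this is $\gtrsim\epsilon\xi$.
- If $\iota=1$, it equals $\frac{(1-\epsilon)\theta^2}{\sqrt{km}}\sum_{s\le k<t\le k+m}\Delta(t-s)$. All terms are nonnegative. For $s\le\lceil k/(2d)\rceil$, the lag exceeds $k(1-\frac1{2d})\ge\max\{\mu,k/2\}$. By (15), the total is $\gtrsim\epsilon\beta\xi$.

Next, by (16), the sets with $i$ positions in $x$ and $j$ positions in $z$ contribute at most $\epsilon(i+j)\beta^i\xi^j/(i!\,j!)$ in absolute value. So the higher-degree terms total $O(\epsilon\xi\beta^{\iota+2})$. Thus, for constants $c,C>0$ depending only on $d$,

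$$\mathbb E_PF-\mathbb E_QF\ge\epsilon\xi\beta^\iota(c-C\beta^2).$$

Under either HMM, conditioning on the hidden path shows that $|\mathbb E[F\mid x]|\le\sqrt e\sinh\xi\le2\xi$. Also $|F|\le e$. Separating the common part of the two prefix laws gives

$$\mathbb E_PF-\mathbb E_QF\le e\,\Gamma+2\xi\|P-Q\|_k .$$

By (17), $\|P-Q\|_k\lesssim\epsilon\beta^{1+\iota}$. Taking $\beta$ to be a small enough constant depending on $d$, we obtain

$$\Gamma\gtrsim\epsilon\sqrt{m/k}\asymp\sqrt{\frac m{k\,n_\alpha}} .$$

With (18), this proves both lower bounds. ∎

## D Technical lemmas

**Lemma 5 (Covering).** *Every subclass of $\mathcal P_d$ contains a $\zeta$-net in $\|\cdot\|_{2k}$ of size at most $d\lceil6kpd^2/\zeta\rceil^{pd^2+d}$.*

*Proof.* Let $b_1,\dots,b_r$ be a spanner of $\mathcal K_P$. In this basis, the coordinates of $P$ and of every $A_ob_j$ lie in $[-1,1]$. There are at most $pd^2+d$ of them.

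Suppose that $P'$ has the same rank and that its coordinates are within $\xi$ of those of $P$. Let $\Psi$ be the linear map $b_i\mapsto b_i'$, which preserves total mass. For $b\in\mathcal K_P$ and every $t$, we have $\|A_o\Psi b-\Psi A_ob\|_t\le d^2\xi$.

Put $e_t=\max_{b\in\mathcal K_P}\|b-\Psi b\|_t$. Then $e_0=0$, and

$$\|b-\Psi b\|_{t+1}=\sum_o\|A_ob-A_o\Psi b\|_t\le\sum_ob(o)\,e_t+pd^2\xi .$$

So $e_{2k}\le2kpd^2\xi$. Also $\|\Psi P-P'\|_{2k}\le d\xi$, which gives $\|P-P'\|_{2k}\le3kpd^2\xi$.

For each rank, divide the coordinate cube into cells of side at most $\zeta/(3kpd^2)$. Keep one member of the subclass from each occupied cell. ∎

**Lemma 6 (Standard facts).**

1. (John, 1948) *For every norm $N$ on $\mathbb R^r$, there is a Euclidean norm $|\cdot|$ with $|w|\le N(w)\le\sqrt r\,|w|$.*
2. (Bonami's hypercontractive inequality; O'Donnell, 2014, Chapter 9) *If $g(z)=\sum_Ig_I\prod_{t\in I}z_t$ and $z$ is uniform on $\{\pm1\}^L$, then $(\mathbb Eg^4)^{1/2}\le\sum_I3^{|I|}g_I^2$.*
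3. *For probability laws, the $\ell_1$ distance is at most $2\mathsf H$ and at most $\sqrt{2\,\mathrm{KL}}$. The quantity $1-\mathsf H^2/2$ is multiplicative over products, so $\mathsf H^2$ is subadditive.*
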